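# A short proof of the Pac-Bayesian bound for online clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Loustau's analysis of online clustering rests on a Pac-Bayesian bound, valid for every deterministic sequence, prior and temperature. Its known proof goes through Audibert's variance inequality, a chain rule for log-partition functions, and the Kullback duality formula. We prove the same bound, with the same constants and no further assumption, in two elementary steps. Exchanging two variables shows that the algorithm's suitably scaled weights have expected total mass at most one. The inequality $1+\log y\le y$ then gives the theorem.

We also give short derivations of sparsity regret bounds against codebooks with bounded centers, for constant or decreasing inverse temperature, and of an oracle inequality for bounded i.i.d. data. The constants in these consequences differ from Loustau's. An example shows that the leading constant stated in his sparsity regret bounds is too small.

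## 1 Introduction

Online clustering can be viewed as a game of prediction of individual sequences. At trial $t$, a forecaster who has seen $x_1,\dots,x_{t-1}\in\mathbb R^d$ announces a codebook $\hat{\mathbf c}_t\in\mathbb R^{dp}$ of $p$ centers. The point $x_t$ is then revealed, and the forecaster pays $\ell(\hat{\mathbf c}_t,x_t)$, where

$$\ell(\mathbf c,x)=\min_{1\le j\le p}|c_j-x|^2$$

and $|\cdot|$ is the Euclidean norm. The sequence is arbitrary. The aim is to compete with fixed codebooks, at a price governed by their number $|\mathbf c|_0$ of non-zero centers. Such guarantees are called sparsity regret bounds, after Gerchinovitz [7].

Loustau [10] studies this game with the sequential randomized algorithm of Audibert [1]. His main theorem, [10, Theorem 1], is a Pac-Bayesian bound on the expected cumulative loss, and sparsity comes from the choice of a prior. The proof follows [1]. It bounds each loss by a logarithmic Laplace transform (the variance inequality), turns the sum into a log-partition function (the chain rule), applies the duality formula, and interchanges an expectation and an infimum. Li, Guedj and Loustau [9, Proposition 1] obtain the bound by quoting [1, Theorem 4.6].

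Our proof works with the weights themselves. We multiply them by the exponential of the forecaster's own realized loss, scaled by the inverse temperature. This does not change the algorithm, and it makes the total mass a supermartingale. One pointwise inequality at the final trial then replaces all four operations above.

The ingredients have precedents. The symmetry estimate based on $\cosh u\le e^{u^2/2}$ is classical for self-normalized sums (de la Peña [5]), and it underlies the variance inequality of [1, Section 6]. Keeping a total weight below one is the method of Gaillard, Stoltz and van Erven [6] and of Koolen and van Erven [8]; see also Wintenberger [11]. The algorithms of [6, 8] are centered at the mean loss and their analyses need bounded losses and a small learning rate, so they do not give the present theorem. Supermartingales are also a standard source of Pac-Bayesian bounds [3]. The usual recipe mixes one supermartingale per parameter, whereas here an individual weight need not be a supermartingale. Our contribution is to apply the symmetry directly to the total mass of the randomized algorithm.

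Section 2 contains the complete proof of the main theorem and states its consequences for sparsity. Section 3 lets the temperature vary, and Section 4 treats i.i.d. data. A discussion follows in Section 5. Section 6 proves the secondary results.

## 2 Main results

### 2.1 The algorithm

Let $\mathcal M_1^+(\mathbb R^{dp})$ be the set of probability measures on $\mathbb R^{dp}$, and write $\ell_t(\mathbf c)=\ell(\mathbf c,x_t)$. Fix a prior $\pi\in\mathcal M_1^+(\mathbb R^{dp})$ and an inverse temperature $\lambda>0$. The algorithm of [10] starts from $S_0\equiv0$ and proceeds as follows at each trial $t\ge1$.

- Draw $\hat{\mathbf c}_t$ from $\hat\rho_t(d\mathbf c)\propto e^{-\lambda S_{t-1}(\mathbf c)}\pi(d\mathbf c)$.
- Observe $x_t$ and set
$$S_t(\mathbf c)=S_{t-1}(\mathbf c)+\ell_t(\mathbf c)+\frac\lambda2\big[\ell_t(\mathbf c)-\ell_t(\hat{\mathbf c}_t)\big]^2.\tag{2.1}$$

The symbol $\mathbb E$ without a subscript denotes expectation over these draws. The realized and expected cumulative losses are

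$$L_t=\sum_{s=1}^t\ell_s(\hat{\mathbf c}_s),\qquad \mathcal E_T(\hat{\mathbf c})=\mathbb E L_T .$$

### 2.2 A Pac-Bayesian bound

Let $\mathcal K(\rho,\pi)=\int\log(d\rho/d\pi)\,d\rho$ if $\rho\ll\pi$, and $\mathcal K(\rho,\pi)=+\infty$ otherwise. The following is [10, Theorem 1]. Either side may be infinite.

**Theorem 1.** *For every deterministic sequence $(x_t)_{t=1}^T$ in $\mathbb R^d$, every $p\ge1$, every $\lambda>0$ and every prior $\pi$,*

$$\mathcal E_T(\hat{\mathbf c})\le\inf_{\rho\in\mathcal M_1^+(\mathbb R^{dp})}\left\{\mathbb E_{\mathbf c\sim\rho}\sum_{t=1}^T\ell_t(\mathbf c)+\frac{\mathcal K(\rho,\pi)}\lambda+\frac\lambda2\,\mathbb E\,\mathbb E_{\mathbf c\sim\rho}\sum_{t=1}^T\big[\ell_t(\mathbf c)-\ell_t(\hat{\mathbf c}_t)\big]^2\right\}.$$

**Proof.** Put

$$w_t(\mathbf c)=e^{\lambda(L_t-S_t(\mathbf c))},\qquad M_t=\int w_t\,d\pi,\qquad\varphi(u)=e^{u-u^2/2}.$$

Then $\hat\rho_t=w_{t-1}\pi/M_{t-1}$, and (2.1) reads $w_t(\mathbf c)=w_{t-1}(\mathbf c)\,\varphi\big(\lambda\ell_t(\hat{\mathbf c}_t)-\lambda\ell_t(\mathbf c)\big)$.

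*Step 1: the expected mass is at most one.* Given the earlier draws, $\hat{\mathbf c}_t$ has law $\hat\rho_t$. Hence

$$\mathbb E[M_t\mid\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_{t-1}]=M_{t-1}\iint\varphi\big(\lambda\ell_t(\mathbf c')-\lambda\ell_t(\mathbf c)\big)\,\hat\rho_t(d\mathbf c)\,\hat\rho_t(d\mathbf c')\le M_{t-1}.$$

Indeed, exchanging $\mathbf c$ and $\mathbf c'$ lets us replace $\varphi(u)$ by its even part $e^{-u^2/2}\cosh u$. This is at most one, as the power series and $(2k)!\ge2^kk!$ show. Thus $\mathbb EM_T\le M_0=1$.

*Step 2: comparison with $\rho$.* We may assume $\mathcal K(\rho,\pi)<\infty$. Let $f=d\rho/d\pi$. The inequality $1+\log y\le y$ at $y=w_T/f$ gives, $\rho$-almost everywhere,

$$1+\lambda L_T\le\lambda S_T+\log f+w_T/f .$$

Integrate with respect to $\rho$. Since $\int(w_T/f)\,d\rho=\int_{\{f>0\}}w_T\,d\pi\le M_T$,

$$1+\lambda L_T\le\lambda\int S_T\,d\rho+\mathcal K(\rho,\pi)+M_T .$$

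Every term here is nonnegative, so we may take expectations. Step 1 gives $\lambda\,\mathbb EL_T\le\lambda\,\mathbb E\int S_T\,d\rho+\mathcal K(\rho,\pi)$. By (2.1), this is the theorem. ∎

### 2.3 A group-sparsity prior

Fix $\tau,R>0$ and put

$$\sigma=\sqrt6\,\tau,\qquad h(u)=\big(1+|u|^2/\sigma^2\big)^{1/2}.$$

Let $q$ be the law on $\mathbb R^d$ with density proportional to $h^{-(d+3)}$. It is the multivariate Student law with three degrees of freedom and scale $\sqrt2\,\tau$. Let $q_r$ be $q$ conditioned on the ball $\mathcal B(r)=\{|u|\le r\}$. The group-sparsity prior of [10] is

$$\pi_S=q_{2R}^{\otimes p}.$$

We measure the complexity of a codebook by

$$H_\tau(\mathbf c)=|\mathbf c|_0\log\left(1+\frac{\sum_{j=1}^p|c_j|}{\sqrt6\,\tau\,|\mathbf c|_0}\right),\qquad H_\tau(0)=0.$$

Following Dalalyan and Tsybakov [4] and Loustau [10], we compare the algorithm with a translated and truncated copy of the prior.

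**Lemma 1.** *Let $\tau,R>0$ and $\mathbf c\in\mathcal B(R)^p$. Let $\rho_{\mathbf c}$ be the law of $\mathbf c+\mathbf U$, where $\mathbf U\sim q_R^{\otimes p}$. Then*

$$\mathbb E_{\mathbf c'\sim\rho_{\mathbf c}}\,\ell(\mathbf c',x)\le\ell(\mathbf c,x)+6d\tau^2\qquad\text{for all }x\in\mathbb R^d,\tag{2.2}$$

$$\mathcal K(\rho_{\mathbf c},\pi_S)\le(d+3)H_\tau(\mathbf c)+\frac{3pd\tau^2}{R^2}.\tag{2.3}$$

The proof is in Section 6.1. For (2.2), we bound the mean of a minimum by the minimum of the means. This replaces the Lipschitz estimate and the maximal inequality used in [10], and the resulting error depends on neither $p$ nor $x$. The Student prior is also treated in the appendix of [9], and we claim no novelty for the coefficient $d+3$.

### 2.4 Sparsity regret bounds

For a bound $B$ on the norms of the data, set

$$\Delta=(B+2R)^2-(B-2R)_+^2 .$$

The algorithm does not need to know $B$.

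**Corollary 1.** *Let $\tau,\lambda,R>0$, and suppose $|x_t|\le B$ for $t\le T$. With the prior $\pi_S$,*

$$\mathcal E_T(\hat{\mathbf c})\le\inf_{\mathbf c\in\mathcal B(R)^p}\left\{\sum_{t=1}^T\ell_t(\mathbf c)+\frac{d+3}\lambda H_\tau(\mathbf c)\right\}+6d\tau^2T+\frac{\lambda\Delta^2T}2+\frac{3pd\tau^2}{\lambda R^2}.$$

**Corollary 2.** *Under the same assumptions, with $\tau=(pT)^{-1/2}$ and $\lambda=T^{-1/2}$,*

$$\mathcal E_T(\hat{\mathbf c})\le\inf_{\mathbf c\in\mathcal B(R)^p}\left\{\sum_{t=1}^T\ell_t(\mathbf c)+(d+3)\sqrt T\,H_\tau(\mathbf c)\right\}+\frac{\Delta^2\sqrt T}2+\frac{6d}p+\frac{3d}{R^2\sqrt T}.$$

For fixed $d,R,B$ and $p\le T$, the regret against a codebook in $\mathcal B(R)^p$ with $s\ge1$ non-zero centers is therefore $O(s\sqrt T\log T)$. This is the rate of [10].

The constants are different. With $C=2B+3R$, the remainder in [10, Corollary 1] is

$$C\sqrt{6p}\,\tau T+2\lambda C^2R^2T+\frac{12pd\tau^2}{\lambda R^2}.$$

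Our first remainder term is no larger than its counterpart when $\sqrt6\,d\tau\le C\sqrt p$. Our second is no larger when $B\le\sqrt2R$, and is never more than four times as large. Our third is four times smaller.

In addition, [10] states the coefficient $2$ where we have $d+3$. The exponent $(d+3)/2$ of the Student density is missing from the divergence estimate in [10, Lemma 1]. We do not claim that $d+3$ is optimal, but the coefficient $2$ cannot be recovered.

**Proposition 1.** *Take $d=R=1$, $p=2$, $\tau=(2T)^{-1/2}$ and the prior $\pi_S$. Run either the algorithm above with $\lambda=T^{-1/2}$, or that of Section 3 with $\lambda_t=t^{-1/2}$. For every $\kappa<3$ and all sufficiently large $T$, there is a sequence in $\{0,1\}^T$ on which $\mathbf c^*=(0,1)$ has zero loss and*

$$\mathcal E_T(\hat{\mathbf c})\ge\kappa\sqrt T\,H_\tau(\mathbf c^*).$$

Here $H_\tau(\mathbf c^*)\sim\frac12\log T$, while the remainders in [10] are $O(\sqrt T)$. Thus Corollaries 1 and 2 and Theorem 2 of [10] need a coefficient of at least $3$. Theorem 1 is unaffected.

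## 3 Adaptation

The inverse temperature need not be tuned to the horizon. Given $\lambda_1\ge\lambda_2\ge\dots>0$, the adaptive algorithm of [10] uses

$$\hat\rho_t\propto e^{-\lambda_tS_{t-1}}\pi,\qquad S_t(\mathbf c)=S_{t-1}(\mathbf c)+\ell_t(\mathbf c)+\frac{\lambda_t}2\big[\ell_t(\mathbf c)-\ell_t(\hat{\mathbf c}_t)\big]^2.$$

**Theorem 2.** *For every deterministic sequence, every prior and every deterministic non-increasing positive sequence $(\lambda_t)$,*

$$\mathcal E_T(\hat{\mathbf c})\le\inf_\rho\left\{\mathbb E_{\mathbf c\sim\rho}\sum_{t=1}^T\ell_t(\mathbf c)+\frac{\mathcal K(\rho,\pi)}{\lambda_T}+\mathbb E\,\mathbb E_{\mathbf c\sim\rho}\sum_{t=1}^T\frac{\lambda_t}2\big[\ell_t(\mathbf c)-\ell_t(\hat{\mathbf c}_t)\big]^2\right\}.\tag{3.1}$$

*In particular, if $\pi=\pi_S$, $\lambda_t=t^{-1/2}$ and $|x_t|\le B$ for $t\le T$, then*

$$\mathcal E_T(\hat{\mathbf c})\le\inf_{\mathbf c\in\mathcal B(R)^p}\left\{\sum_{t=1}^T\ell_t(\mathbf c)+(d+3)\sqrt T\,H_\tau(\mathbf c)\right\}+6d\tau^2T+\left(\Delta^2+\frac{3pd\tau^2}{R^2}\right)\sqrt T.\tag{3.2}$$

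Inequality (3.1) implies [10, Proposition 1] and corresponds to [9, Theorem 1]. Its proof adds one inequality to that of Theorem 1, a form of the usual concavity argument for decreasing learning rates (see [2] and [6, Section 3]). As in [10], the scale $\tau$ must still depend on $T$ for the remainder in (3.2) to be $O(\sqrt T)$.

## 4 Batch revisited

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $\mathcal W(\mathbf c)=\mathbb E_{X\sim P}\,\ell(\mathbf c,X)$ be the distortion. Run the algorithm of Section 2.1 on the sample. The mirror averaging estimator $\hat{\mathbf c}_{\rm MA}$ is drawn uniformly from $\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_{n+1}$. The standard online-to-batch argument, as in [1, Lemma 4.3], gives a model selection bound.

**Theorem 3.** *Suppose $P(|X|\le B)=1$. For all $\tau,\lambda,R>0$, with the prior $\pi_S$,*

$$\mathbb E\,\mathcal W(\hat{\mathbf c}_{\rm MA})\le\inf_{\mathbf c\in\mathcal B(R)^p}\left\{\mathcal W(\mathbf c)+\frac{(d+3)H_\tau(\mathbf c)}{\lambda(n+1)}\right\}+6d\tau^2+\frac{\lambda\Delta^2}2+\frac{3pd\tau^2}{\lambda(n+1)R^2},$$

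*where the expectation is over the sample and all the draws.*

Take $p=n$, $\tau=1/n$ and $\lambda=n^{-1/2}$, with $d,R,B$ fixed. The excess distortion over any codebook in $\mathcal B(R)^n$ with $k\ge1$ non-zero centers is then $O(k\log n/\sqrt n)$, the rate of [10, Theorem 3]. We do not treat the high dimensional variant [10, Theorem 4].

## 5 Discussion

The proof of Theorem 1 uses nothing about clustering. It applies to finite nonnegative measurable losses on any measurable space. It also explains the quadratic term in (2.1): this term offsets the factor $\cosh u$ that appears when two independent draws from $\hat\rho_t$ are compared.

The same proof controls the realized loss. For $\delta\in(0,1)$, Markov's inequality gives $\delta M_T\le1$ with probability at least $1-\delta$. On this event, Step 2 with $y=\delta w_T/f$ yields

$$L_T\le\int S_T\,d\rho+\frac{\mathcal K(\rho,\pi)+\log(1/\delta)}\lambda$$

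simultaneously for all $\rho$.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $Z\sim q$. In polar coordinates, $V=|Z|^2/(\sigma^2+|Z|^2)$ has density $v^{d/2-1}(1-v)^{1/2}/\beta(d/2,3/2)$ on $(0,1)$, where $\beta$ is the beta function. Therefore

$$\mathbb E_q|Z|^2=\sigma^2\,\frac{\beta(d/2+1,1/2)}{\beta(d/2,3/2)}=d\sigma^2=6d\tau^2.\tag{6.1}$$

With $a=(1+\sigma^2/R^2)^{-1}$, the substitution $v=az$ gives

$$q(\mathcal B(R))=\mathbb P(V\le a)=a^{d/2}\int_0^1\frac{z^{d/2-1}(1-az)^{1/2}}{\beta(d/2,3/2)}\,dz\ge a^{d/2}\ge e^{-3d\tau^2/R^2}.\tag{6.2}$$

Each $U_j$ is centered. Its second moment is at most (6.1), since conditioning on $|Z|\le R$ cannot increase the mean of $|Z|^2$. Hence

$$\mathbb E_{\mathbf U}\min_j|c_j+U_j-x|^2\le\min_j\mathbb E_{\mathbf U}|c_j+U_j-x|^2\le\ell(\mathbf c,x)+6d\tau^2,$$

which is (2.2).

Next, $h(u)$ is the norm of $(1,u/\sigma)\in\mathbb R^{d+1}$. By the triangle inequality and $h\ge1$,

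$$h(c_j+u)\le h(u)+|c_j|/\sigma\le h(u)\,(1+|c_j|/\sigma).$$

If $\mathbf u\in\mathcal B(R)^p$, then $\mathbf c+\mathbf u\in\mathcal B(2R)^p$, and (6.2) gives

$$\frac{d\rho_{\mathbf c}}{d\pi_S}(\mathbf c+\mathbf u)=\prod_{j=1}^p\frac{q(\mathcal B(2R))}{q(\mathcal B(R))}\left(\frac{h(c_j+u_j)}{h(u_j)}\right)^{d+3}\le e^{3pd\tau^2/R^2}\prod_{j=1}^p\left(1+\frac{|c_j|}\sigma\right)^{d+3}.$$

Take logarithms and integrate with respect to $\rho_{\mathbf c}$. Concavity of the logarithm, applied to the non-zero centers, gives $\sum_j\log(1+|c_j|/\sigma)\le H_\tau(\mathbf c)$. This proves (2.3). ∎

### 6.2 Proof of Corollary 1 and Corollary 2

Both $\rho_{\mathbf c}$ and $\hat\rho_t$ are supported on $\mathcal B(2R)^p$. On this set, $\ell_t$ lies between $(|x_t|-2R)_+^2$ and $(|x_t|+2R)^2$. The length of this interval increases with $|x_t|$, so it is at most $\Delta$. Each squared difference in Theorem 1 is therefore at most $\Delta^2$ when $\rho=\rho_{\mathbf c}$. Lemma 1 bounds the other two terms, which gives Corollary 1. Corollary 2 follows by substitution. ∎

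### 6.3 Proof of Proposition 1

In the first case write $\lambda_t=T^{-1/2}$, so that both algorithms have the form of Section 3. In both cases $\sum_{t\le T}\lambda_t\le2\sqrt T$, and $\sigma^2=3/T$.

Choose $b\in(0,3/2)$ and $\varepsilon\in(0,1)$ with $2b(1-\varepsilon)^2>\kappa$. Let $m=\lfloor b\sqrt T\log T\rfloor$. Set $x_t=0$ for $t\le T-m$ and $x_t=1$ afterwards. Then $\mathbf c^*$ has zero loss. The estimates below are uniform over $T-m<t\le T$ and over the earlier draws.

All losses on the support of $\pi_S$ lie in $[0,9]$. Thus, for $\mathbf c\in[-\sigma,\sigma]^2$,

$$S_{t-1}(\mathbf c)\le T\sigma^2+m(1+\sigma)^2+81\sqrt T=(b+o(1))\sqrt T\log T.$$

This square has prior mass at least $q([-\sigma,\sigma])^2$, a positive constant independent of $T$. Since $\lambda_t=(1+o(1))T^{-1/2}$,

$$\int e^{-\lambda_tS_{t-1}}\,d\pi_S\ge T^{-b-o(1)}.$$

Let $A=\{\mathbf c:\max_j|c_j|>\varepsilon\}$. The density of $q$ at $u$ is at most a constant times $\sigma^3u^{-4}$, so $\pi_S(A)=O(T^{-3/2})$. As $S_{t-1}\ge0$, it follows that

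$$\hat\rho_t(A)\le T^{\,b-3/2+o(1)}\longrightarrow0.$$

Outside $A$, the loss at $x_t=1$ is at least $(1-\varepsilon)^2$. Summing over the last $m$ trials,

$$\mathcal E_T(\hat{\mathbf c})\ge(1-o(1))(1-\varepsilon)^2m=\big(2b(1-\varepsilon)^2-o(1)\big)\sqrt T\,H_\tau(\mathbf c^*).\qquad∎$$

### 6.4 Proof of Theorem 2

Put $w_t=e^{\lambda_t(L_t-S_t)}$ for $t\ge1$, and $v_t=e^{\lambda_{t+1}(L_t-S_t)}$ for $t\ge0$. Then $\hat\rho_t\propto v_{t-1}\pi$ and

$$w_t(\mathbf c)=v_{t-1}(\mathbf c)\,\varphi\big(\lambda_t\ell_t(\hat{\mathbf c}_t)-\lambda_t\ell_t(\mathbf c)\big).$$

Step 1 of the proof of Theorem 1 gives $\mathbb E\int w_t\,d\pi\le\mathbb E\int v_{t-1}\,d\pi$. With $\alpha=\lambda_{t+1}/\lambda_t\in(0,1]$, concavity gives

$$v_t=w_t^\alpha\le\alpha w_t+1-\alpha .$$

Since $v_0=1$, induction yields $\mathbb E\int w_T\,d\pi\le1$. Step 2 with $\lambda=\lambda_T$ proves (3.1). For (3.2), take $\rho=\rho_{\mathbf c}$ as in Section 6.2 and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

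### 6.5 Proof of Theorem 3

Add an independent observation $X_{n+1}\sim P$. Each $\hat{\mathbf c}_t$ is independent of $X_t$, so

$$(n+1)\,\mathbb E\,\mathcal W(\hat{\mathbf c}_{\rm MA})=\mathbb E\sum_{t=1}^{n+1}\ell(\hat{\mathbf c}_t,X_t).$$

Fix $\mathbf c\in\mathcal B(R)^p$ and apply Corollary 1 with $T=n+1$, conditionally on the observations. Average over the observations, divide by $n+1$, and take the infimum over $\mathbf c$. ∎
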